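# Sharp Restricted Isometry Thresholds for Sparse Recovery via the Weighted $L_{p-q}$ Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of $s$-sparse signals by minimizing $\|y\|_p-\alpha\|y\|_q$, where $0<p\le 1<q\le 2$ and $0\le\alpha\le1$. For every order $k\ge 2s$ we give a restricted isometry condition for exact and stable recovery. Whenever $\alpha>0$, it is strictly weaker than the Cai–Zhang condition for $L_1$ minimization and, at $k=2s$, the Zhang–Li condition for $L_p$ minimization. We determine the optimal threshold exactly when $p<1$ and $s\ge 50/(p(1-p))$. For $p=1$ and large $s$, we determine it up to $O(s^{-2})$ for all weights, and exactly for an interval of weights. In particular, $L_{1-2}$ minimization succeeds if $s\ge2$ and $\delta_{2s}<(s+\sqrt{2s^2-1})/(2s-1+\sqrt{2s^2-1})$, and this bound is optimal for infinitely many $s$.

2020 *Mathematics Subject Classification*. 90C26, 94A12

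*Keywords*. Compressed sensing, non-convex minimization, restricted isometry property, sharp threshold

## 1. Introduction

Compressed sensing, which goes back to Candès, Romberg and Tao [3] and Donoho [6], deals with the reconstruction of an $s$-sparse vector $\hat y\in\mathbb R^M$ from data
$$z=A\hat y+\xi,$$
where $A\in\mathbb R^{N\times M}$, $N<M$, and $\xi$ is noise. Guarantees are commonly expressed through the restricted isometry constants $\delta_k$ of $A$ [4].

For $L_1$ minimization, Cai and Zhang [2] proved that
$$\delta_k<\sqrt{1-s/k}\qquad(k\ge 4s/3)\tag{1}$$
is sufficient. For $L_p$ minimization with $0<p\le1$, Zhang and Li [16] obtained the condition
$$\delta_{2s}<\frac{\zeta}{2-p-\zeta},\qquad\text{where }\zeta>0\text{ solves }\ \tfrac p2\zeta^{2/p}+\zeta-1+\tfrac p2=0.\tag{2}$$
Neither bound can be raised uniformly in $s$; see also [5].

The difference $\|y\|_1-\|y\|_2$ was used as a penalty by Esser, Lou and Xin [7]. It was analysed under the restricted isometry property (RIP) by Yin et al. [15] and by Ge, Chen and Ng [8]. Bi and Tang [1] gave a necessary and sufficient recovery condition for it. Other exponents were treated in [9, 10, 17]. Nigam and Yadav [12] considered the weighted penalty $\|y\|_p-\alpha\|y\|_q$. Their main theorem asserts exact recovery when
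$$\chi(s):=\left(\frac{(3s)^{\frac1p-\frac12}-\alpha(3s)^{\frac1q-\frac12}}{s^{\frac1p-\frac12}+\alpha s^{\frac1q-\frac12}}\right)^2>1,\qquad \delta_{3s}+\chi(s)\delta_{4s}<\chi(s)-1.\tag{3}$$
This condition becomes more restrictive as $\alpha$ grows.

Tran and Webster [13] showed that the null space property for $L_1$ minimization also suffices for a class of symmetric concave penalties, which contains this one. Hence (1) is sufficient for the weighted model. This is the best earlier RIP guarantee for the model that we know of, and it shows no gain from the subtracted term.

In this paper we determine that gain. We define constants $K\le K^{\#}$ by a minimization over four scalars. They differ only in that one variable is an integer for $K^{\#}$. Our results are as follows.

* For all parameters and all $k\ge2s$, the condition $\delta_k<(K-1)/(K+1)$ gives exact and stable recovery, and no bound above $(K^{\#}-1)/(K^{\#}+1)$ does. For $\alpha>0$ our condition is strictly weaker than each of (1), (2) and (3), at the corresponding order.
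* If $p<1$ and $s\ge50/(p(1-p))$, the optimal bound is exactly $(K^{\#}-1)/(K^{\#}+1)$.
* If $p=1$ and $s$ exceeds an explicit number depending on $q$, then
$$\delta_k<\sqrt{\frac{k-s}{k-1+(1-\alpha)^2}}\tag{4}$$
is sufficient. For fixed $q$, $t=k/s$ and $\alpha<2-\sqrt{t/(t-1)}$, it is optimal for every large $s$. For all weights we find the optimal bound up to $O(s^{-2})$.

Section 2 fixes notation. Section 3 states the model and proves the lemmas, including an exact null space condition and an inequality for arbitrary null vectors. Section 4 contains the recovery and optimality theorems. Section 5 gives special cases and the comparison with (3), and Section 6 concludes.

## 2. Notations and Preliminaries

Throughout, $0<p\le1<q\le2$ and $0\le\alpha\le1$. The integers $s\ge1$ and $k\ge2s$ are the sparsity and the RIP order, and
$$r=k-s\ge s.$$
All matrices are real and have $M\ge k$ columns. We write $\|y\|_\nu=(\sum_i|y_i|^\nu)^{1/\nu}$. The vector of $n$ ones is $\mathbf 1_n$, and $e_j$ is the $j$-th coordinate vector.

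A vector $v$ is *ordered* if $v_1\ge\dots\ge v_M\ge0$. A null vector can be made ordered by permuting the columns of the matrix and changing their signs. This affects none of the properties studied below.

**Definition 2.1 (cf. [4]).** Let $L_k$ and $U_k$ be the minimum and maximum of $\|Ay\|_2^2$ over $k$-sparse unit vectors $y$. The restricted isometry constant and the restricted condition number are
$$\delta_k=\max\{1-L_k,\ U_k-1\},\qquad \kappa_k=U_k/L_k,$$
with $\kappa_k=\infty$ if $L_k=0$.

The inequality $\delta_k<(\kappa-1)/(\kappa+1)$ implies $\kappa_k<\kappa$. Conversely, a matrix with $\kappa_k<\infty$ can be rescaled so that $\delta_k=(\kappa_k-1)/(\kappa_k+1)$. Thresholds for $\kappa_k$ and for $\delta_k$ are therefore equivalent. For $\kappa=\infty$ we read $(\kappa-1)/(\kappa+1)$ as $1$.

We also use an elementary fact about polytopes.

**(P)** Every vertex of $\{u\in[0,1]^n:\sum_i u_i=m\}$ has $\lfloor m\rfloor$ entries equal to $1$ and at most one other nonzero entry, which equals $m-\lfloor m\rfloor$.

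Indeed, two entries in $(0,1)$ can be moved in opposite directions. The use of such decompositions in RIP analysis is due to Cai and Zhang [2] and Xu and Xu [14].

## 3. Formulation of Minimization Model

The weighted $L_{p-q}$ model is
$$\min_{y\in\mathbb R^M}\ g(y):=\|y\|_p-\alpha\|y\|_q\quad\text{s.t.}\quad Ay=z.\tag{5}$$
We apply $g$ to vectors of any length. We say that $A$ *succeeds* if every $s$-sparse $\hat y$ is the unique solution of (5) with $z=A\hat y$. Otherwise $A$ *fails*. The optimal threshold is
$$\kappa^*=\inf\{\kappa_k(A):A\text{ fails}\},$$
taken over matrices of all sizes. Thus $\delta^*=(\kappa^*-1)/(\kappa^*+1)$ is the largest number for which $\delta_k<\delta^*$ guarantees success.

Put
$$G(\rho,a,m)=(\rho^p+ma^p)^{1/p}-\alpha(\rho^q+ma^q)^{1/q}.$$
For integer $m$ this equals $g(\rho,a\mathbf 1_m)$. Call a real triple $(a,b,m)$ *admissible* if $a\ge b\ge1$, $m>r$, and
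$$G(\rho,1,m)\le G(\rho+b,a,s-1)\quad\text{for some }\rho\ge0.\tag{6}$$
When $s=1$, the variable $a$ plays no role and we take $a=b$. Write
$$E=(s-1)a^2+b^2,\qquad R=R(a,b,m)=\frac{E+m}{m-r}=1+\frac{E+r}{m-r},$$
and define
$$K=\inf\{R:(a,b,m)\text{ admissible}\},\qquad K^{\#}=\inf\{R:(a,b,m)\text{ admissible},\ m\in\mathbb Z\},\tag{7}$$
with $\inf\emptyset=\infty$.

**Lemma 3.1.** *(i) On the nonnegative orthant, $g$ is symmetric, homogeneous, nonnegative, concave and nondecreasing in each coordinate.*

*(ii) The function $u\mapsto g(u_1^{1/p},u_2^{1/p},\dots)$ is quasi-concave on the nonnegative orthant.*

*(iii) For $\nu\in\{p,q\}$ and $b,P_\nu,T_\nu\ge0$, let*
$$F_\nu(\rho)=((\rho+b)^\nu+P_\nu)^{1/\nu}-(\rho^\nu+T_\nu)^{1/\nu},\qquad\rho\ge0.$$
*Then $F_q(\rho)\to b$ as $\rho\to\infty$, and $F_q\ge\min\{F_q(0),b\}$. If $P_p\le T_p$, then $F_p$ is nonincreasing. If $P_p>T_p$, then $F_p(\rho)>\alpha F_q(\rho)$ for large $\rho$.*

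*Proof.* (i) On the orthant $\|\cdot\|_p$ is concave, $\|\cdot\|_q$ is convex, and $\|y\|_q\le\|y\|_p$. A concave homogeneous function is superadditive, so it is nondecreasing if it is nonnegative.

(ii) For $c\ge0$, the set on which the function is at least $c$ is given by
$$\sum_i u_i\ge\big\|\big(c^p,\ \alpha^p\|u\|_{q/p}\big)\big\|_{1/p}.$$
The right side is convex in $u$, so this set is convex.

(iii) For $\rho>0$,
$$F_\nu'(\rho)=\Big(1+\frac{P_\nu}{(\rho+b)^\nu}\Big)^{\frac1\nu-1}-\Big(1+\frac{T_\nu}{\rho^\nu}\Big)^{\frac1\nu-1}.\tag{8}$$
Thus $F_q'$ has the sign of $T_q^{1/q}(\rho+b)-P_q^{1/q}\rho$, which is affine in $\rho$ and nonnegative at $0$. Also $F_q(\rho)=b+O(\rho^{1-q})$. This proves the claims on $F_q$.

If $P_p\le T_p$, then (8) gives $F_p'\le0$. If $P_p>T_p$, then $F_p$ is a constant larger than $b$ when $p=1$, and $F_p(\rho)\ge(P_p-T_p)\rho^{1-p}\to\infty$ when $p<1$. □

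Since $g$ is not separable, failure along a null vector depends on the entries of the signal. The next lemma reduces this dependence to one scalar.

**Lemma 3.2.** *Let $v\in\mathbb R^M$ be ordered. There is an $s$-sparse $\hat y$ with $g(\hat y+v)\le g(\hat y)$ if and only if*
$$g(\rho,v_{s+1},\dots,v_M)\le g(v_1,\dots,v_{s-1},v_s+\rho)\quad\text{for some }\rho\ge0.\tag{9}$$
*Consequently, $A$ fails if and only if some nonzero null vector satisfies (9) after being ordered.*

*Proof.* If (9) holds, take $\hat y=-(v_1,\dots,v_{s-1},v_s+\rho,0,\dots,0)$.

Conversely, let $\hat y$ be supported in a set $S$ of size $s$, and let $g(\hat y+v)\le g(\hat y)$. Let $w\in\mathbb R^s$ list the moduli of $\hat y+v$ on $S$, in increasing order of the index. Put $c=(v_1,\dots,v_s)$ and $u=(v_{s+1},\dots,v_M)$. Coordinatewise we have $|\hat y_S|\le w+c$ and $v_{S^c}\ge u$. Hence
$$g(w,u)\le g(c+w).\tag{10}$$

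Let $\psi_\nu(x)=(x^{1/\nu}+v_s)^\nu-v_s^\nu$. It vanishes at $0$ and has derivative $(1+v_sx^{-1/\nu})^{\nu-1}$. So $\psi_p$ is convex and superadditive, while $\psi_q$ is concave and subadditive. As $v_i\ge v_s$ for $i\le s$,
$$\sum_{i\le s}\big((w_i+v_i)^p-v_i^p\big)\le\sum_{i\le s}\psi_p(w_i^p)\le\psi_p(\|w\|_p^p).$$
Both inequalities are reversed with $q$ in place of $p$. Therefore
$$\|c+w\|_p\le\big\|c+\|w\|_pe_s\big\|_p,\qquad \|c+w\|_q\ge\big\|c+\|w\|_qe_s\big\|_q.$$

Define $F_\nu$ with $b=v_s$, $P_\nu=\sum_{i<s}v_i^\nu$ and $T_\nu=\sum_{i>s}v_i^\nu$. Then (10) gives $F_p(\|w\|_p)\ge\alpha F_q(\|w\|_q)$, and (9) reads $F_p(\rho)\ge\alpha F_q(\rho)$. If $P_p\le T_p$, then $\rho=\|w\|_q$ works, because $\|w\|_q\le\|w\|_p$ and $F_p$ is nonincreasing. If $P_p>T_p$, every large $\rho$ works. □

From now on, $F_\nu$ is attached to a triple $(a,b,m)$ by taking $P_\nu=(s-1)a^\nu$ and $T_\nu=m$. Then (6) reads $F_p(\rho)\ge\alpha F_q(\rho)$. We also put
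$$K_0=\min_{x>r/s}\frac{x^{2/p}+x}{x-r/s},\qquad\varphi(m)=m^{1/p}-\alpha m^{1/q},\qquad\Phi(m)=\frac{s\varphi(m)^2/\varphi(s)^2+m}{m-r},$$
where $\Phi$ is used only for $s\ge2$.

**Lemma 3.3.** *(i) Every admissible triple satisfies $(s-1)a^p+b^p\ge m$ and $E\ge s(m/s)^{2/p}$.*

*(ii) We have $K\ge K_0\ge3+2\sqrt2$. If $\alpha>0$, then $K>K_0$.*

*(iii) Let $s\ge2$. A triple that is admissible with $\rho=0$ has $R\ge\Phi(m)$. For each $m>r$, equality is attained at $a=b=\varphi(m)/\varphi(s)$.*

*Proof.* (i) Put $m'=(s-1)a^p+b^p$. We have $(\rho+b)^p\le\rho^p+b^p$, $(\rho+b)^q\ge\rho^q+b^q$ and $a,b\ge1$. Hence $G(\rho+b,a,s-1)\le G(\rho,1,m')$. For $m\ge1$ we have $\partial_mG(\rho,1,m)\ge1-1/q>0$, so (6) forces $m\le m'$. The bound on $E$ follows from the power mean inequality.

(ii) By (i), $R\ge(x^{2/p}+x)/(x-r/s)$ with $x=m/s$. This is at least $(x^2+x)/(x-1)\ge3+2\sqrt2$.

Suppose that $\alpha>0$ and $R\to K_0$ along a sequence of admissible triples. Then $m$ stays in a compact subset of $(r,\infty)$ and $a,b$ are bounded, so we may assume that the triples converge. In the limit both inequalities of (i) are equalities, which gives $a=b=(m/s)^{1/p}>1$. So eventually $(s-1)a^p<m$, and Lemma 3.1(iii) yields
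$$F_p(0)\ge\alpha\min\{F_q(0),b\}.$$
The left side tends to $0$. The right side has a positive limit, because $sb^q>sb^p=m$ in the limit. This is a contradiction.

(iii) Concavity and symmetry give $\varphi(m)\le g(a\mathbf 1_{s-1},b)\le\varphi(s)\sqrt{E/s}$, and both steps are equalities at the stated point. That point has $a=b>1$, since $\varphi$ is nonnegative and strictly increasing on $[1,\infty)$. □

The last lemma is the main tool, and it does not involve the penalty. For an ordered vector $v$ with $v_{k+1}>0$, put
$$n(\theta)=\sum_{i=1}^M\min\{v_i/\theta,1\},\qquad Z(\theta)=\sum_{i=1}^k\max\{v_i/\theta,1\}^2,$$
$$\Lambda(v)=\min\Big\{1+\frac{Z(\theta)}{n(\theta)-k}:\ \theta\ge v_k,\ n(\theta)>k\Big\}.\tag{11}$$
The range of $\theta$ is a nonempty bounded interval $[v_k,\bar\theta)$. The quotient tends to infinity at $\bar\theta$, so the minimum is attained.

**Lemma 3.4.** *Let $L_k>0$, and let $v\ne0$ be an ordered null vector of $A$, so that $v_{k+1}>0$. If $\Lambda(v)\ge5$, then $\kappa_k\ge\Lambda(v)$.*

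*Proof.* Scale $A$ so that $U_k=1$. Scale $v$ so that the minimum in (11) is attained at $\theta=1$. Write $\Lambda=\Lambda(v)$, $Z=Z(1)$ and $\omega=(\Lambda-1)/(2\Lambda)<1/2$. We must show that
$$\Delta:=Z(L_k-1/\Lambda)\le0.$$

*Step 1: splitting $v$.* The function $Q(\theta)=\theta^2[(\Lambda-1)(n(\theta)-k)-Z(\theta)]$ is nonpositive on $[v_k,\infty)$ and vanishes at $1$. Let $\sigma_j=\sum_{i>j}v_i$ and $v_0=\infty$. For $0\le j\le k$ and $\theta\in[v_{j+1},v_j]$,
$$Q(\theta)=(\Lambda-1)\sigma_j\theta-\Lambda(k-j)\theta^2-\sum_{i\le j}v_i^2.$$
The derivative of this polynomial at $1$ is $2\Lambda\mu_j$, where $\mu_j=\omega\sigma_j-(k-j)$.

Put $j_-=\#\{i:v_i>1\}$ and $j_+=\min\{k,\#\{i:v_i\ge1\}\}$. The right derivative of $Q$ at $1$ gives $\mu_{j_-}\le0$. If $v_k<1$, the left derivative gives $\mu_{j_+}\ge0$. If $v_k=1$, then $j_+=k$ and $\mu_{j_+}=\omega\sigma_k>0$. Moreover $\mu_j-\mu_{j-1}=1-\omega$ for $j_-<j\le j_+$.

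Let $j$ be the least index in $[j_-,j_+]$ with $\mu_j\ge0$, and put $\mu=\mu_j$. Then
$$\text{either}\quad\mu=0,\qquad\text{or}\quad v_j=1\ \text{ and }\ 0<\mu<1-\omega.\tag{12}$$
Set
$$l=k-j,\quad\sigma=\sigma_j,\quad c=(v_1,\dots,v_j,0,\dots,0),\quad C=\|c\|_2^2,\quad W=C+\sigma.$$
From $Q(1)=0$ we get $Z=C+l=(\Lambda-1)(\sigma-l)$. Hence
$$\omega\sigma=l+\mu,\qquad Z=2\omega W,\qquad C=\Lambda(l+2\mu)>0.\tag{13}$$

*Step 2: test vectors.* Define the quadratic form
$$D(x)=\|x\|_2^2-\langle x,c\rangle^2/W-\|Ax\|_2^2,$$
and let $D(\cdot,\cdot)$ be its symmetric bilinear form.

Let $h\in\{l,l+1\}$. The entries of $(h/\sigma)(v-c)$ sum to $h$ and lie in $[0,1]$. This is clear if $h\le1$. Otherwise $l\ge1$, and then $\sigma>2l\ge h$ while $v_i\le1$ for $i>j$. By (P), this vector is the mean of a random $0$–$1$ vector $u$ with exactly $h$ ones, all in positions beyond $j$. Since $Av=0$, the mean of $Au$ is $-(h/\sigma)Ac$.

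Let $x$ and $f$ be $(k-h)$-sparse vectors supported in $\{1,\dots,j\}$ with
$$\|x\|_2^2=\langle x,c\rangle=Z-h,\qquad\langle f,c\rangle=h.$$
Put $x'=x-(h/\sigma)c$ and $f'=f+(h/\sigma)c$. The vectors $x+u$ and $f-u$ are $k$-sparse. Their images under $A$ have means $Ax'$ and $Af'$, and they have the same variance. Therefore
$$L_kZ-(\|f\|_2^2+h)\le\|Ax'\|_2^2-\|Af'\|_2^2.$$
Direct expansion gives
$$\|x'\|_2^2-\|f'\|_2^2+\|f\|_2^2+h=\Big(1-\frac{2h}\sigma\Big)Z,\qquad\langle f',c\rangle=\frac{hW}\sigma,\qquad\langle x',c\rangle=Z-\frac{hW}\sigma.$$
Using $1-Z/W=1/\Lambda$, we obtain
$$\Delta\le D(f')-D(x').\tag{14}$$

If $\mu=0$, take $h=l$, $x=c$ and $f=lc/C$. Then $hW/\sigma=Z/2$ by (13), so $x'=f'$ and $\Delta\le0$.

*Step 3: the second case of (12).* Here $C\ge5l$ if $l\ge1$, and $C\ge k\ge2$ if $l=0$. So $\gamma=(l+1)/(C-1)$ is positive, with $\gamma\le1/2$ if $l\ge1$ and $\gamma\le1$ if $l=0$. Also $2\mu<1+1/\Lambda$, so (13) gives $\gamma>1/\Lambda$. Hence
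$$2\mu\le1+\gamma.\tag{15}$$
Put
$$d=c/C-e_j,\qquad c_0=\frac{W}{\sigma C}\,c,\qquad X=4(l+\mu)D(c_0),\qquad Y=2D(c_0,d).$$
The vector $d$ is $k$-sparse and orthogonal to $c$, so $D(d)\ge0$.

In (14) take $x=c-(h-l)e_j$ and $f=hc/C+\tau d$. Then
$$f'=hc_0+\tau d,\qquad x'=(2l+2\mu-h)c_0+(h-l)d.$$
For $h=l$ every real $\tau$ is allowed, and we get
$$\Delta\le-\mu X+l\tau Y+\tau^2D(d).\tag{16}$$
For $h=l+1$ the vector $f$ must be $(j-1)$-sparse. We may take $\tau=\gamma$, which gives $f=\gamma(c-e_j)$. If $l=0$, we may also take $\tau=-1$, which gives $f=e_j$. For these values,
$$\Delta\le(1-\mu)X+\big((l+1)\tau-(l-1+2\mu)\big)Y-(1-\tau^2)D(d).\tag{17}$$

Suppose $l=0$. By (15), $2\mu-1\in[-1,\gamma]$. So a convex combination of the two instances of (17) removes $Y$ and gives $\Delta\le(1-\mu)X$. Also (16) with $\tau=0$ gives $\Delta\le-\mu X$. Hence $\Delta\le0$.

Suppose $l\ge1$, and put $T=l-1+2\mu-(l+1)\gamma$. Add $1-\mu$ times (16) with $\tau=\mu T/((1-\mu)l)$ to $\mu$ times (17) with $\tau=\gamma$. Both $X$ and $Y$ cancel, and
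$$\Delta\le\frac{\mu}{(1-\mu)l^2}\Big[\mu T^2-(1-\mu)l^2(1-\gamma^2)\Big]D(d).$$
It remains to check that the bracket is nonpositive. If $T\ge0$, then (15) gives $T\le l(1-\gamma)$ and $\mu(1-\gamma)\le(1-\mu)(1+\gamma)$, which suffices. If $T<0$, then $\gamma\le1/2$ gives $T\ge2\mu-1$. In that case $\mu<1/2$ and
$$\mu T^2\le\mu(1-2\mu)\le\tfrac18<\tfrac38\le(1-\mu)l^2(1-\gamma^2).$$
So $\Delta\le0$ in all cases. □

## 4. Recovery Results

**Theorem 4.1.** *For all $0<p\le1<q\le2$, $0\le\alpha\le1$, $s\ge1$ and $k\ge2s$,*
$$K\le\kappa^*\le K^{\#}.$$
*In particular, if $\delta_k<(K-1)/(K+1)$, then every $s$-sparse $\hat y$ is the unique solution of (5) with $z=A\hat y$.*

*Proof.* Let $A$ fail. We may assume $L_k>0$. By Lemma 3.2 we may take an ordered null vector $v\ne0$ satisfying (9). Scale it so that the minimum in (11) is attained at $\theta=1$. We pack its tail into entries of equal height, a device also used in [13].

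Put $m=n(1)-s>r$, and write $m=n+\phi$ with $n=\lfloor m\rfloor$. Let $b=\max\{v_s,1\}$, and let $a$ be the mean of the numbers $\max\{v_i,1\}$, $i<s$. By Lemma 3.1(i), the right side of (9) is at most $g(a\mathbf 1_{s-1},b+\rho)$.

The numbers $\min\{v_i,1\}$, $i>s$, have sum at least $m$. So the tail of $v$ dominates a vector with entries in $[0,1]$ and sum exactly $m$. By monotonicity, concavity and (P), the left side of (9) is at least $g(\rho,\mathbf 1_n,\phi)$. Thus
$$g(\rho,\mathbf 1_n,\phi)\le g(a\mathbf 1_{s-1},b+\rho).\tag{18}$$
Since $\phi^p\ge\phi\ge\phi^q$, the left side of (18) is at least $G(\rho,1,m)$. So $(a,b,m)$ is admissible.

Also $Z(1)\ge E+r$. Hence $\Lambda(v)\ge R\ge K>5$, and Lemma 3.4 gives
$$\kappa_k\ge R(a,b,m)\ge K.\tag{19}$$

For the upper bound we use a projection, as in [2, 5]. Let $(a,b,m)$ be admissible with $m$ an integer, and put $v=(a\mathbf 1_{s-1},b,\mathbf 1_m)$. Let the rows of $A$ be an orthonormal basis of $v^\perp$. Then $\|Ay\|_2^2=\|y\|_2^2-\langle y,v\rangle^2/(E+m)$, so
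$$U_k\le1,\qquad L_k\ge1-\frac{E+r}{E+m}=\frac1R.$$
This matrix fails by Lemma 3.2. Hence $\kappa^*\le R$. □

The same condition gives stable recovery from noisy data. The proof perturbs the null space, an idea used by Liu, Jin and Gu [11].

**Theorem 4.2.** *Let $\kappa_k<\kappa\le\kappa^*$; for example, $\kappa=K$ is allowed whenever $\kappa_k<K$. Let $\hat y$ be $s$-sparse and $z=A\hat y+\xi$ with $\|\xi\|_2\le\eta$. Then every solution $y^{opt}$ of*
$$\min_y\ g(y)\quad\text{s.t.}\quad\|Ay-z\|_2\le\eta$$
*satisfies*
$$\|y^{opt}-\hat y\|_2\le\frac{2(1+\kappa^{-1/2})}{\sqrt{L_k}-\sqrt{U_k/\kappa}}\ \eta.$$

*Proof.* Suppose $v=y^{opt}-\hat y\ne0$, and put $\varepsilon=\|Av\|_2/\|v\|_2\le2\eta/\|v\|_2$. The matrix $A'=A(I-vv^T/\|v\|_2^2)$ differs from $A$ by $\varepsilon$ in operator norm. It fails, because $A'v=0$ and $g(\hat y+v)\le g(\hat y)$. Hence $\kappa_k(A')\ge\kappa$, which implies
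$$\sqrt{L_k}-\varepsilon\le\kappa^{-1/2}\big(\sqrt{U_k}+\varepsilon\big).$$
Solving for $\varepsilon$ gives the claim. □

For $p<1$ and $s$ not too small, the gap in Theorem 4.1 can be closed.

**Theorem 4.3.** *If $p<1$ and $s\ge50/(p(1-p))$, then $\kappa^*=K^{\#}$ for all $q$, $\alpha$ and $k\ge2s$.*

*Proof.* Suppose that a failing matrix has $\kappa_k<K^{\#}$. By (19) there is an admissible triple that satisfies (18) and has $R<K^{\#}$. Then $m=n+\phi$ with $0<\phi<1$. We shall round $m$ without increasing $R$, which is a contradiction.

*Step 1: size estimates.* Put $E_0=s(r/s)^{2/p}\ge r$ and $m'=r+\lceil pr/2\rceil$. By Lemma 3.1(iii), the triple $(a',1,m')$ is admissible whenever $(s-1)a'^p>m'$. Since $pr\ge ps\ge50$,
$$(s-1)\Big(\frac{m'}{s-1}\Big)^{2/p}=E_0\Big(\frac{m'}r\Big)^{2/p}\Big(\frac s{s-1}\Big)^{2/p-1}\le E_0\exp\Big(1+\frac4{ps}\Big)<3E_0.$$
Hence $K^{\#}-1\le6(E_0+r)/(pr)$. Lemma 3.3(i) gives $E\ge E_0(m/r)^{2/p}\ge E_0$, so $R<K^{\#}$ forces $m-r>pr/6$. It follows that $E\ge\frac43r\ge r+2$ and $a^2\ge E/s\ge\frac43$. Moreover
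$$\varepsilon:=\frac{R-1}{E-1}\le\frac2{m-r}\le0.24(1-p),\qquad\frac1E\le0.02(1-p).$$

*Step 2: two roundings.* Put
$$\tau_0=1-\phi\varepsilon,\qquad\tau_1=1+(1-\phi)(1-1/E)\varepsilon,\qquad S=(1-\phi^p)\tau_0^{p/2}+\phi^p\tau_1^{p/2}.$$
We claim that $S\ge1$. From $\tau^{p/2}\ge1+\frac p2\log\tau\ge1+\frac p2(1-1/\tau)$ we get
$$S-1\ge\frac{p\varepsilon}{2\tau_0}\Big[\phi^p(1-\phi)\Big(1-\frac1E\Big)\frac{\tau_0}{\tau_1}-\phi(1-\phi^p)\Big].$$
Here $(1-1/E)\tau_0/\tau_1\ge1-1/E-\varepsilon\ge p$. Bernoulli's inequality $\phi^{-p}-1\le p(\phi^{-1}-1)$ gives $\phi(1-\phi^p)\le p\phi^p(1-\phi)$. This proves the claim.

Consider the vectors
$$y_0=(\rho,\tau_0^{-1/2}\mathbf 1_n,0),\qquad y_1=(\rho,\tau_1^{-1/2}\mathbf 1_{n+1}).$$
Average their coordinatewise $p$-th powers with weights $(1-\phi^p)\tau_0^{p/2}/S$ and $\phi^p\tau_1^{p/2}/S$. The result is $(\rho^p,\mathbf 1_n/S,\phi^p/S)$, which is at most $(\rho^p,\mathbf 1_n,\phi^p)$. By Lemma 3.1(i), (ii) and (18), at least one $i\in\{0,1\}$ satisfies
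$$g(y_i)\le g(a\mathbf 1_{s-1},b+\rho).$$

If $i=1$, homogeneity shows that $(a\sqrt{\tau_1},b\sqrt{\tau_1},n+1)$ is admissible. For this triple $E$ is replaced by $\tau_1E=E+(1-\phi)(R-1)$, so $R$ is unchanged.

If $i=0$, then $(a\sqrt{\tau_0},\max\{b\sqrt{\tau_0},1\},n)$ is admissible, because $a^2\tau_0\ge1$ and $m-r>1$. For this triple $E$ is replaced by at most $1+\tau_0(E-1)=E-\phi(R-1)$, so $R$ does not increase.

In both cases $K^{\#}\le R$, which is the desired contradiction. □

We now turn to $p=1$. For $s\ge2$ put $\beta=1-\alpha$, $s_\alpha=s-1+\beta^2$ and
$$\lambda_1=\frac{r+\sqrt{r^2+rs_\alpha}}{s_\alpha},\qquad\lambda_2=\frac{r-\beta+\sqrt{(r-\beta)^2+(s-1)(r+1)}}{s-1}.$$
Let $\lambda=\lambda_1$ if $\beta\lambda_1\ge1$, and $\lambda=\lambda_2$ otherwise. Put $b_0=\max\{1,\beta\lambda\}$ and $m_0=(s-1)\lambda+\beta b_0$.

**Theorem 4.4.** *Let $p=1$ and $s\ge2$.*

*(i) We have $\lambda\ge\lambda_1$ and $K=\min\{1+2\lambda,\ \min_{m>r}\Phi(m)\}$.*

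*(ii) Suppose that $(q,\alpha)=(2,1)$, or that*
$$s^{1/q}\big(1-(2/3)^{1-1/q}\big)\ge1.\tag{20}$$
*Then $K=1+2\lambda$ and $K\le\kappa^*\le K+(s-1)^{-2}$. If in addition $m_0$ is an integer, then $\kappa^*=K$.*

*(iii) Fix $q$, $t\ge2$ and $\alpha<2-\sqrt{t/(t-1)}$. Then $\kappa^*=1+2\lambda_1$ for all sufficiently large $s$ for which $k=ts$ is an integer.*

*Proof.* (i) Here $F_1=(s-1)a+b-m$ is constant. By Lemma 3.1(iii), an admissible triple either satisfies (6) with $\rho=0$, or has $F_1\ge\alpha b$, that is,
$$m\le(s-1)a+\beta b.\tag{21}$$
Conversely, strict inequality in (21) implies (6). In view of Lemma 3.3(iii), it remains to compute
$$2\lambda':=\min\frac{E+r}{(s-1)a+\beta b-r}$$
over all $a\ge b\ge1$ for which the denominator is positive.

By the Cauchy–Schwarz inequality,
$$2\lambda'\ge\min_{m>r}\frac{m^2/s_\alpha+r}{m-r}=2\lambda_1\ge2(1+\sqrt2).$$
The quadratic $E+r-2\lambda'((s-1)a+\beta b-r)$ has minimum $0$ on $\{a\ge b\ge1\}$. Completing squares shows that the minimum is attained at $a=\lambda'$, $b=\max\{1,\beta\lambda'\}$. Substitution gives $\lambda'=\lambda_1$ if $\beta\lambda'\ge1$, and $\lambda'=\lambda_2$ otherwise. Since $\lambda'\ge\lambda_1$, the first case occurs exactly when $\beta\lambda_1\ge1$. So $\lambda'=\lambda$.

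(ii) We first show that $\Phi(m)\ge1+2\lambda$ for all $m>r$. Take $a=b=\varphi(m)/\varphi(s)$. Then $R=\Phi(m)$, $F_1=\alpha F_q(0)$ and $m\le sa$.

Assume (20), which implies $s\ge4$. If $a\ge3/2$, then $F_q(0)\ge s^{1/q}(a-a^{1/q})\ge a$. So (21) holds and $R\ge1+2\lambda$. If $a<3/2$, then $x=r/s$ lies in $[1,a)$, and
$$R-1\ge\frac{a^2+x}{a-x}\ge\frac{9/4+x}{3/2-x}\ge\frac{13}2x.$$
On the other hand, the description of $\lambda$ as a minimum shows that it is largest when $\beta=0$. This gives $2\lambda\le2(1+\sqrt2)r/(s-1)<13x/2$, as required.

Now assume $(q,\alpha)=(2,1)$, and put $x=\sqrt m$ and $w=\sqrt s$. Then $E=(x^2-x)^2/(w-1)^2$ and $(w^2-1)\lambda^2=2\lambda r+r+1$. So the inequality $R\ge1+2\lambda$ is equivalent to
$$E-2\lambda x^2+(w^2-1)\lambda^2\ge1.$$
Use $E\ge2c(x^2-x)-c^2(w-1)^2$ with $c=\lambda(w-\frac34)/(w-1)$, and minimize the resulting quadratic in $x$. The left side is then at least $\lambda J$, where
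$$J=\Big(\frac{3w}2-\frac{25}{16}\Big)\lambda-2w+1-\frac1{8(w-1)}.$$
Since $r\ge s$, we have $\lambda\ge(s+\sqrt{2s^2-1})/(s-1)$. For $s=2,3,4$ this gives $\lambda\ge4.6,\ 3.5,\ 3$, and hence $J\ge0.43,\ 0.9,\ 1.1$ respectively. For $s\ge5$ we have $\lambda\ge2.4$ and $J\ge1.6w-2.86>0.7$. So $\lambda J>1$ in every case, and $K=1+2\lambda$.

For the upper bound, take $m=\lceil m_0\rceil$, $b=b_0$ and $a=\lambda+(m-m_0)/(s-1)$. Then (21) is an equality, so any increase of $a$ gives an admissible triple. Also
$$E+r-2\lambda(m-r)=\frac{(m-m_0)^2}{s-1},\qquad m_0-r=\frac{(s-1)\lambda^2+b_0^2+r}{2\lambda}\ge s-1.$$
Hence $K^{\#}\le K+(m-m_0)^2/(s-1)^2$, and Theorem 4.1 completes the proof of (ii).

(iii) As $s\to\infty$, we have $1/\lambda_1\to\sqrt{t/(t-1)}-1<\beta$. So for large $s$ we have $\lambda=\lambda_1$ and $K=1+2\lambda_1=O(1)$, and $b_0=\beta\lambda$ tends to a limit greater than $1$.

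Let $c=(\lambda\mathbf 1_{s-1},b_0)$, so that $E=\|c\|_2^2=s_\alpha\lambda^2=Kr$. For real $m\in(m_0-1,m_0)$ put
$$n=\lceil m\rceil,\quad\theta=\frac mn,\quad W=E+m,\quad\varepsilon=\frac{1-\theta}{m/r-\theta},\quad v=(c,\theta\mathbf 1_n),\quad w=(c,\mathbf 1_n).$$
Since $m_0/r=K/\lambda\in(2,3)$, we have $0\le\varepsilon=O(1/s)$ and $W=O(r)$, uniformly in $m$. Define
$$B=\frac{ww^T}W+\varepsilon\begin{pmatrix}2K^2(I_s-cc^T/E)&0\\0&I_n-\mathbf 1_n\mathbf 1_n^T/r\end{pmatrix}.$$
The choice of $\varepsilon$ gives $Bv=v$.

The plane spanned by $(c,0)$ and $(0,\mathbf 1_n)$ is invariant under $B$. On it, $B$ has the eigenvalue $1$ and trace at most $1+1/W$. The remaining eigenvalues are $2K^2\varepsilon$ and $\varepsilon$. So $B\preceq I$ for large $s$, and we may choose $A$ with $A^TA=I-B$. Then $Av=0$. Since $m<m_0$, the vector $v$ satisfies (9) for large $\rho$. So $A$ fails.

Consider a $k\times k$ principal submatrix of $B$. It uses $s-i$ of the first $s$ indices and $r+i$ of the others, where $0\le i\le s$. Let $H\ge ib_0^2$ be the sum of squares of the omitted entries of $c$. Every eigenvalue of the submatrix is $2K^2\varepsilon$, or $\varepsilon$, or an eigenvalue of
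$$\frac1W\begin{pmatrix}\sqrt{E-H}\\ \sqrt{r+i}\end{pmatrix}\begin{pmatrix}\sqrt{E-H}\\ \sqrt{r+i}\end{pmatrix}^{T}+\begin{pmatrix}X&0\\0&-Y\end{pmatrix},\qquad X=\frac{2K^2\varepsilon H}E,\quad Y=\frac{\varepsilon i}r.$$
For large $s$ we have $Y\le\varepsilon\le r/(2W)$. So the second diagonal entry is positive, and the determinant is at least
$$\frac{Xr}{2W}-\frac{YE}W=\frac{K\varepsilon(H-i)}W\ge0.$$
The largest eigenvalue is at most $(E+r)/W-H(1-b_0^{-2})/W+X$. For large $s$ this is at most $(E+r)/W$, and so are $2K^2\varepsilon$ and $\varepsilon$.

Hence all eigenvalues of the submatrix lie in $[0,(E+r)/W]$. This gives $\kappa_k(A)\le W/(m-r)$. Letting $m\uparrow m_0$, we obtain $\kappa^*\le K$. □

**Remark 4.5.** For $p=1$ we have $(K_0-1)/(K_0+1)=\sqrt{1-s/k}$, which is the bound in (1). The constant $K_0$ increases as $p$ decreases. For $k=2s$, the minimum defining $K_0$ is attained at $x=1/\zeta$, and $(K_0-1)/(K_0+1)$ is the bound in (2). So by Lemma 3.3(ii), the bound of Theorem 4.1 is strictly larger than those in (1) and (2) for every $\alpha>0$ and every $s$.

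Under the hypotheses of Theorem 4.4(ii), the inequality $s_\alpha\le s-\alpha$ gives $K\ge K_0+4\alpha/s$. For fixed $\alpha>0$, the gain is therefore of larger order than the remaining uncertainty $(s-1)^{-2}$.

## 5. Remarks

**Corollary 5.1.** *For $s\ge2$, the $L_{1-2}$ model recovers every $s$-sparse signal, exactly and stably, if*
$$\delta_{2s}<\frac{s+\sqrt{2s^2-1}}{2s-1+\sqrt{2s^2-1}}.$$
*The bound is optimal whenever $2s^2-1$ is a square, that is, for the infinitely many values $s=5,29,169,\dots$.*

*Proof.* Apply Theorems 4.4(ii) and 4.2 with $\beta=0$ and $r=s$. Here $m_0=(s-1)\lambda=s+\sqrt{2s^2-1}$. □

For example, $\delta_4<0.822$ suffices for $s=2$, and $\delta_{10}<3/4$ is the optimal condition for $s=5$. Condition (1) gives $0.707\ldots$ in both cases, and (3) cannot hold for this model when $s\le7$.

**Corollary 5.2.** *Let $p=1$, and let $s$ satisfy (20); for $q=2$ this means $s\ge30$. Then (4) guarantees exact and stable recovery for every $\alpha\in[0,1]$ and $k\ge2s$. In the setting of Theorem 4.4(iii), the right side of (4) equals $\delta^*$.*

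*Proof.* The identity $s_\alpha\lambda_1^2=r(1+2\lambda_1)$ gives $\lambda_1/(1+\lambda_1)=\sqrt{r/(r+s_\alpha)}$. Now apply Theorems 4.4 and 4.2. □

**Corollary 5.3.** *Fix $p,q,\alpha$ and $t=k/s$ with $1/p-1/q>1$. This covers all $p\le1/2$. For all sufficiently large $s$,*
$$\kappa^*=\min_{m\in\mathbb Z,\ m>k-s}\ \frac1{m-k+s}\left[s\left(\frac{m^{1/p}-\alpha m^{1/q}}{s^{1/p}-\alpha s^{1/q}}\right)^2+m\right].$$

*Proof.* The right side is the minimum of $\Phi$ over integers $m>r$. By Theorem 4.3 and Lemma 3.3(iii), it is at least $K^{\#}=\kappa^*$. Suppose that an admissible triple with integer $m$ has $R$ below this minimum.

Then $R<\Phi(2r)=O(1)$, so $m=O(s)$ by Lemma 3.3(i). From $R<\Phi(m)$ we get $F_p(0)<\alpha F_q(0)$, and also
$$(s-1)a^p+b^p\le s(E/s)^{p/2}\le m\big(1-s^{1/q-1/p}\big)^{-p}=m+o(1).$$
Let $\rho$ satisfy (6). Lemma 3.3(i) gives $(s-1)a^q+b^q\ge m$, so $F_q(\rho)\ge0$ and hence $F_p(\rho)\ge0$. Therefore $\rho^p+b^p-(\rho+b)^p\le o(1)$. The left side is at least $2-2^p$ when $\rho\ge1$, so $\rho<1$ for large $s$.

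At a point $x\in(0,1)$, formula (8) gives $|F_q'(x)|\le1$ and
$$F_p'(x)\le(1+2^{-p}u)^{1/p-1}-(1+u)^{1/p-1},\qquad u=m/x^p\ge s.$$
This is less than $-1$ for large $s$. So $F_p-\alpha F_q$ decreases on $[0,1]$ and is negative there. This contradicts (6). □

**Corollary 5.4.** *Let $k=4s$. Condition (3) implies $\kappa_{4s}<K/3$.*

*Proof.* Let $A_i$ be the columns of $A$. The number $U_j$ is the maximum, over unit vectors $w$, of the sum of the $j$ largest numbers $\langle A_i,w\rangle^2$. Hence $U_{4s}\le\frac43U_{3s}$, and (3) gives
$$\kappa_{4s}<\tfrac43\chi(s)\le4\cdot3^{2/p-2}.$$
On the other hand, $K\ge K_0\ge3^{2/p-2}\min_{x>3}x^2/(x-3)=12\cdot3^{2/p-2}$. □

Thus Theorem 4.1 contains the main theorem of [12], with a factor of three to spare in the condition number. Display (14) of [12] uses the triangle inequality for $\|\cdot\|_p$, which is not available when $p<1$. Our proof does not rely on that step.

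## 6. Conclusions

Subtracting $\alpha\|y\|_q$ with $\alpha>0$ raises the RIP bound for sparse recovery strictly above the known $L_1$ and $L_p$ bounds, at every sparsity level. Stable recovery holds up to the same threshold as exact recovery. The optimal threshold is determined exactly for $p<1$ and $s\ge50/(p(1-p))$, for $p=1$ with moderate weights and large $s$, and for the $L_{1-2}$ model at infinitely many sparsity levels.

In the remaining cases we have only the enclosure $K\le\kappa^*\le K^{\#}$. Its width is at most $(s-1)^{-2}$ under the hypotheses of Theorem 4.4(ii). Orders $k<2s$ are not treated, and all results concern global minimizers.
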